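# Log-Concave Inputs Are Not Enough for Learning a No-Overlap ConvNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent provably learns a ReLU convolutional network with non-overlapping patches from standard Gaussian inputs. Brutzkus and Globerson, who proved this, named sub-Gaussian and log-concave distributions as candidates for a wider guarantee. We give two lower bounds for inputs that are isotropic and strongly log-concave, and hence also sub-Gaussian. With exact labels, randomly initialized gradient descent can stay ten times worse than a constant predictor forever, except with probability exponentially small in the filter size. With an arbitrarily small relative label error, no polynomial-time algorithm finds a filter within a constant factor of the optimal loss, assuming the randomized Exponential Time Hypothesis. Both results follow from one construction, which turns any quadratic least-squares problem of moderate norm into the population risk of the network.

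## 1 Introduction

Training a neural network is intractable in the worst case, so guarantees for it must assume something about the data. The usual assumption is that inputs are Gaussian, in the hope that the Gaussian stands in for any well-behaved distribution. In several classical learning problems this hope is justified, and the guarantee extends to all isotropic log-concave inputs. Here we show that it is not justified for the simplest convolutional network.

We study the *no-overlap* networks of Brutzkus and Globerson (2017). An input $x\in\mathbb R^d$ consists of $k$ patches $x_1,\dots,x_k\in\mathbb R^m$, so $d=km$. With $\sigma(z)=\max\{0,z\}$, the output and population risk of a filter $w\in\mathbb R^m$ are

$$f_w(x)=\frac1k\sum_{i=1}^k\sigma(w\cdot x_i),\qquad \ell(w)=\mathbb E\,(f_w(x)-y)^2 .$$

Brutzkus and Globerson showed that for $y=f_{w^*}(x)$, minimizing $\ell$ is NP-hard in general, while gradient descent solves it in polynomial time for standard Gaussian inputs. Their hard distributions are discrete, and they suggested that sub-Gaussian or log-concave inputs might be tractable too.

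Our distributions have mean zero and identity covariance, and are strongly log-concave with an absolute constant. We take $k$ polynomial in $m$. We compare the loss to $\operatorname{Var}y$, which is the loss of the best constant predictor. Our results are these:

- **Prescribed Landscapes:** Let $T$ be any linear map of norm at most $3/4$, and let $\Psi(w)=w+T(ww^\top)$. There is such a distribution for which $4k\,\ell(w)$ is uniformly close to $|\Psi(w)-\Psi(w^*)|^2$ on the unit sphere (Section 4).
- **Hardness of Approximation:** Fix $\epsilon>0$, and suppose some filter has loss at most $\epsilon\operatorname{Var}y$. Under the randomized Exponential Time Hypothesis (ETH), finding one with loss at most $10^{-4}\operatorname{Var}y$ takes time $d^{(\log d)^{1-o(1)}}$ (Section 5).
- **Failure of Gradient Descent:** There is a realizable instance on which, for any step size $\lambda\le1$, all iterates have loss at least $10\operatorname{Var}y$ with probability $1-e^{-m/18}$ (Section 6).

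In Section 7 we show that the hardness disappears if the inputs are also symmetric.

## 2 Related Work

Baum's algorithm for the intersection of two halfspaces was designed for symmetric distributions, and Klivans, Long and Tang (2009) extended it to log-concave ones. The single ReLU, which is our case $k=1$, behaves similarly. Gradient methods learn it with constant probability under mild density conditions (Yehudai and Shamir, 2020). Under any isotropic log-concave distribution, loss $O(\mathrm{OPT})+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2020). We show that neither guarantee survives average pooling.

For convolutional filters, the positive results closest to our setting need further assumptions. Du, Lee and Tian (2018) analyze gradient descent when the patches are highly correlated. The Convotron algorithm of Goel, Klivans and Meka (2018) requires symmetric inputs. Methods based on Stein's identity use the score function of the input density (Janzamin et al., 2015; Yang et al., 2026).

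Earlier hardness results for no-overlap networks (Brutzkus and Globerson, 2017; Daniely and Vardi, 2020) do not apply to isotropic log-concave inputs. Neither does the constant-factor inapproximability of a single ReLU (Diakonikolas et al., 2022). Under Gaussian inputs, loss $\mathrm{OPT}+\epsilon$ is hard to reach for a single ReLU (Goel, Karmalkar and Klivans, 2019), but constant factors are easy. As far as we know, ours is the first result that excludes constant factors for this architecture under isotropic log-concave inputs.

We reduce from the Best Separable State problem of quantum information. Its hardness is due to Harrow and Montanaro (2013), and Barak et al. (2012) also used it to prove hardness of a classical problem. Our construction tilts a product measure by a function of empirical averages. Such tilts are classically known to change the covariance of those averages (Ellis and Newman, 1978). What we add is that the covariance of polynomially many averages can be prescribed while keeping log-concavity and isotropy.

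## 3 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_q$ for $L^q$ norms. The space of real symmetric $m\times m$ matrices is $\mathrm{Sym}_m$, and the standard Gaussian measure is $\gamma$. Let $\bar x=\frac1k\sum_i x_i$ and $\mu_0=\mathbb E_\gamma\sigma=1/\sqrt{2\pi}$.

**Definition 3.1.** A distribution on $\mathbb R^{km}$ is *regular* if it has mean zero, identity covariance and a density $e^{-V}$, where $V$ is $\frac1{50}$-strongly convex and $\nabla V$ is $k^{1/4}$-Lipschitz.

The standard Gaussian is regular. We use three standard facts. In the first two, $\nu\propto e^{-V}$ and $V$ is $\alpha$-strongly convex.

- **(F1)** (Ledoux, 2001.) Every 1-Lipschitz $g$ satisfies $\nu(|g-\mathbb Eg|\ge t)\le2e^{-\alpha t^2/2}$. Every locally Lipschitz $g$ satisfies $\operatorname{Var}g\le\alpha^{-1}\mathbb E|\nabla g|^2$.
- **(F2)** (Otto and Villani, 2000.) If $\nu'\propto e^{-V'}$, the transport and log-Sobolev inequalities bound the Wasserstein distance by $W_2(\nu',\nu)\le\alpha^{-1}\|\nabla V-\nabla V'\|_{L^2(\nu')}$.
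- **(F3)** (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009.) One- and two-dimensional marginals of an isotropic log-concave distribution have density at most $Ce^{-c|z|}$, for absolute constants $C,c>0$.

By (F1), regular distributions are sub-Gaussian with an absolute constant.

## 4 Log-Concave Inputs Realize Quadratic Landscapes

For a unit vector $w$ and a vector $u\in\mathbb R^m$, define

$$F_w=2\sqrt k\,(f_w-\mu_0),\qquad L_u=\sqrt k\;u\cdot\bar x .$$

**Theorem 4.1.** For every $\delta\in(0,\frac14]$ there is an integer $K$ with the following property. Let $m\ge2$ and $k\ge m^K$. Let $T:\mathrm{Sym}_m\to\mathbb R^m\times\mathbb R^N$, $N\geq0$, be linear with $|TA|\le\frac34|A|$ for all $A$, and put

$$\Psi(w)=(w,0)+T(ww^\top).$$

Then there is a regular distribution $\mathcal D_T$ such that, for all unit $w,w'$ and all $|u|\le1$,

$$|\mathbb EF_w|\le\delta,\qquad \Big|\,\|F_w-F_{w'}\|_2-|\Psi(w)-\Psi(w')|\,\Big|\le\delta,\qquad \Big|\,\|F_w-L_u\|_2-|\Psi(w)-(u,0)|\,\Big|\le\delta .$$

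For fixed $\delta$, given $T$, one can generate $t$ independent samples of $\mathcal D_T$, up to total variation error $1/100$ in all, in time $\mathrm{poly}(d,N,t)$.

The proof is in Appendix A, and we outline it here. Expanding $\sigma$ in Hermite polynomials shows that $F_w$ is nearly a linear function of the statistics $\xi_j=k^{-1/2}\sum_i\phi_j(x_i)$, where the $\phi_j$ have bounded degree. So it suffices to prescribe the covariance of $\xi$.

Each $\xi_j$ has a gradient of constant order, but its Hessian is only of order $k^{-1/2}$. A convex penalty on $\xi$ is therefore almost convex in $x$, and the Gaussian potential absorbs the defect. Such penalties can shrink the covariance in any direction we like. To make room, we first inflate the variance of the linear statistics by $20$ and that of the quadratic statistics by $15/8$. Both inflations preserve log-concavity.

Since $K$ may be increased, we always assume that $k$ is large in terms of $\delta$. Taking $u=0$ shows that $\|F_w\|_2\le2$. The next statement handles filters of any norm.

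**Corollary 4.2.** Let $x\sim\mathcal D_T$. Suppose either that $y=f_{w^*}(x)$ with $|w^*|=1$ and $\psi=\Psi(w^*)$, or that $y=\mu_0+\frac12u\cdot\bar x$ with $|u|\le1$ and $\psi=(u,0)$. Let $w=r\hat w$ with $r\ge0$ and $|\hat w|=1$, and let $\Delta=|\Psi(\hat w)-\psi|$. Then

$$\Delta-5\delta\ \le\ 2\sqrt{k\,\ell(w)}\ \le\ \Delta+\delta+\sqrt k\,|r-1| .$$

*Proof.* With $Y=2\sqrt k(y-\mu_0)$ we have

$$2\sqrt k\,(f_w-y)=(r-1)(2\sqrt k\mu_0+F_{\hat w})+(F_{\hat w}-Y).$$

The upper bound follows from the triangle inequality and $2\mu_0<0.8$. The second summand has mean at most $2\delta$ in absolute value, so its standard deviation is at least $\Delta-3\delta$. If $|r-1|\le\delta$, the first summand has standard deviation at most $2\delta$, which gives the lower bound. Otherwise the mean of the sum exceeds $4\ge\Delta$ in absolute value. ∎

## 5 Learning No-Overlap Networks Is Hard for Log-Concave Inputs

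In this section the label is always the same affine function of the input:

$$y=\mu_0+\tfrac{\sqrt2}{3}\,e_1\cdot\bar x,\qquad\text{so that}\qquad 4k\operatorname{Var}y=\tfrac89. \tag{1}$$

All of the difficulty lies in the input distribution.

**Definition 5.1.** In the problem *$\epsilon$-Regular-Opt* we receive samples $(x,y)$, with $x$ drawn from a regular distribution and $y$ given by (1). We are promised that some filter has loss at most $\epsilon\operatorname{Var}y$. We must output, with probability at least $2/3$, a filter with loss at most $10^{-4}\operatorname{Var}y$.

**Definition 5.2.** For a matrix $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, let $h_{\rm Sep}(M)$ be the maximum of $\langle a\otimes b,M(a\otimes b)\rangle$ over unit vectors $a,b$. The *Best Separable State* problem (BSS) is to distinguish $h_{\rm Sep}(M)=1$ from $h_{\rm Sep}(M)\le\frac12$.

Harrow and Montanaro (2013) reduce 3-SAT with $c$ clauses to BSS with $n=2^{\sqrt c\,\mathrm{polylog}\,c}$, in time $\mathrm{poly}(n)$. Randomized ETH implies that 3-SAT has no randomized algorithm running in time $2^{o(c)}$.

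We first put BSS in real form. We suppress rounding throughout, since polynomially many bits of precision suffice.

**Lemma 5.3.** From $M$ one can compute in polynomial time a linear map $B$ from $\mathrm{Sym}_{2n^2}$ to a Euclidean space such that $|BA|\le|A|$ and

$$\min_{|v|=1}|B(vv^\top)|=\tfrac12\sqrt{1-h_{\rm Sep}(M)} .$$

*Proof.* Let $M'$ act on $(\mathbb C^n)^{\otimes4}$ by applying $M$ to the first and fourth factors. If a unit vector $\zeta\in\mathbb C^n\otimes\mathbb C^n$ has reduced density matrices $\omega_1,\omega_2$, then

$$\langle\zeta\otimes\zeta,M'(\zeta\otimes\zeta)\rangle=\operatorname{tr}M(\omega_1\otimes\omega_2)\le h_{\rm Sep}(M).$$

Equality holds for the best product vector $\zeta=a\otimes b$. The matrix $Z=[\,I\ \ iI\,]$ has operator norm $\sqrt2$ and maps the unit sphere of $\mathbb R^{2n^2}$ onto that of $\mathbb C^{n^2}$. Take $BA=\frac12(I-M')^{1/2}\operatorname{vec}(ZAZ^\top)$, viewed as a real vector. ∎

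**Theorem 5.4.** Fix $\epsilon>0$. If $\epsilon$-Regular-Opt can be solved in time $t(d)$, then BSS has a randomized algorithm running in time $\mathrm{poly}(n,t(n^{O(1)}))$.

*Proof.* Let $B$ be given by Lemma 5.3. Set $m=2n^2+1$, $\delta=\min\{10^{-4},\sqrt\epsilon/2\}$, $k=m^K$ and $s_*=2\sqrt2/3$. Write $A\in\mathrm{Sym}_m$ as

$$A=\begin{pmatrix}a&b^\top\\ b&A'\end{pmatrix},\qquad |A|^2=a^2+2|b|^2+|A'|^2. \tag{2}$$

Define $TA=\big((0,-b/s_*),\ \frac34BA'\big)$. Since $1/s_*^2=2\cdot\frac9{16}$, we have $|TA|\le\frac34|A|$. For a unit vector $(s,v)\in\mathbb R\times\mathbb R^{m-1}$,

$$\Psi(s,v)=\big(s,\ (1-s/s_*)\,v,\ \tfrac34B(vv^\top)\big).$$

The label (1) corresponds to $\psi=(s_*,0,0)$ in Corollary 4.2.

Run the learner on samples from $\mathcal D_T$ and normalize its output to a unit vector $(s,v)$, rejecting if the output is zero. Accept if $|B(vv^\top)|<|v|^2/3$. If $h_{\rm Sep}(M)\le\frac12$, then $|B(vv^\top)|\ge|v|^2/\sqrt8$ for every $v$, so we never accept.

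Now suppose $h_{\rm Sep}(M)=1$, and choose a unit $v_0$ with $B(v_0v_0^\top)=0$. The unit filter $w=(s_*,v_0/3)$ satisfies $\Psi(w)=\psi$. Hence $4k\,\ell(w)\le\delta^2$, and the promise holds.

With probability at least $0.65$, the learner therefore returns a filter with $2\sqrt{k\ell}\le0.01$. By Corollary 4.2, its direction satisfies $|\Psi(s,v)-\psi|\le0.012$. The first coordinate gives $|s|\le0.955$, so $|v|^2\ge0.08$. The last block gives $|B(vv^\top)|\le0.016<|v|^2/3$, so we accept. Repetition amplifies the success probability. ∎

**Corollary 5.5.** Assume randomized ETH. For all $\epsilon,\kappa>0$, no algorithm solves $\epsilon$-Regular-Opt in time $d^{(\log d)^{1-\kappa}}$. In particular, for no constant $C$ can a filter with loss at most $C\min_w\ell(w)+\epsilon'$ be found in time $\mathrm{poly}(d,1/\epsilon')$ on all regular distributions.

*Proof.* Such an algorithm would solve 3-SAT in time $2^{c^{1-\kappa/2}\mathrm{polylog}\,c}$, where we may assume $\kappa<1$. For the second claim, take $\epsilon=10^{-5}/C$ and $\epsilon'=10^{-5}\operatorname{Var}y$. ∎

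## 6 Gradient Descent Fails for Log-Concave Inputs

We now turn to exact labels $y=f_{w^*}(x)$ and the update $w_{t+1}=w_t-\lambda\nabla\ell(w_t)$. For Gaussian inputs, Brutzkus and Globerson show that every step decreases the angle between $w_t$ and $w^*$. Here the angle never gets down to $60^\circ$.

**Theorem 6.1.** There is an absolute constant $K$ such that, for all $m\ge2$ and $k\ge m^K$, there are a regular distribution and a unit filter $w^*$ with the following property. Let $0<\lambda\le1$, and suppose that

$$k^{-1/10}\le|w_0|\le k^{1/10},\qquad w_0\cdot w^*\le|w_0|/3.$$

Then for every $t\ge0$, the angle between $w_t$ and $w^*$ exceeds $60^\circ$, and

$$\ell(w_t)\ \ge\ 0.16/k\ \ge\ 10\operatorname{Var}y .$$

The instance is $\mathcal D_T$ with $\delta=10^{-3}$, $N=0$, $w^*=e_1$ and, in the notation of (2), $TA=(-\frac34a,\ b)$. For a unit vector $(s,v)$ this gives $\Psi(s,v)=(s-\frac34s^2,\ (1+s)v)$. Hence

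$$J(s):=|\Psi(s,v)-\Psi(w^*)|^2=\tfrac1{16}(1-s)^2(1-3s)^2+(1+s)^3(1-s). \tag{3}$$

We have $J(0.35)<1.6$ and $J(0.5)>1.69$, so a ridge surrounds $w^*$. Gradient descent first corrects the norm of the filter while barely changing its direction. After that it moves in short steps that never increase the loss, so it cannot cross the ridge. The complete proof is in Appendix B.

**Corollary 6.2.** If $w_0$ is uniform on the unit sphere, the conclusion of Theorem 6.1 holds with probability at least $1-e^{-m/18}$. For any other distribution of $w_0$ supported on the stated range of norms, the same is true of some regular instance.

*Proof.* The cap $\{s>1/3\}$ has measure at most $e^{-m/18}$. Applying one rotation to $w^*$ and to every patch preserves regularity and commutes with gradient descent. Averaging over a uniformly random rotation gives the second claim. ∎

## 7 Symmetric Inputs and Exact Labels

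The hard distributions of Section 5 are not symmetric under $x\mapsto-x$. This is necessary: with symmetry, one correlation and a line search find a good filter.

**Proposition 7.1.** Let $x$ be regular and symmetric. Let $y$ be any label with $\ell(w^\circ)\le\epsilon\operatorname{Var}y$ for some $w^\circ$, where $\epsilon$ is below a small absolute constant and $\operatorname{Var}y>0$. Then some positive multiple of $u=2k\,\mathbb E[y\bar x]$ has loss $O(\sqrt\epsilon)\operatorname{Var}y$.

*Proof.* Rescale so that $\operatorname{Var}y=1/k$. Symmetry and isotropy give $2k\,\mathbb E[f_w\bar x]=w$, which is the identity behind Convotron. By Cauchy–Schwarz, $|u-w^\circ|\le2\sqrt\epsilon$ and $|u|\le2$. By (F1),

$$50|w^\circ|^2\ge k\operatorname{Var}f_{w^\circ}\ge(1-\sqrt\epsilon)^2.$$

The function $w\mapsto\mathbb Ef_w$ is 1-Lipschitz, and it is at least a constant times $|w|$ by (F3). So the multiple $w$ of $u$ with $\mathbb Ef_w=\mathbb Ef_{w^\circ}$ satisfies $|w-w^\circ|=O(\sqrt\epsilon)$. By (F1),

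$$k\,\mathbb E(f_w-f_{w^\circ})^2\le\frac{50}k\sum_i\mathbb E\,\big|w\,\mathbf 1\{w\cdot x_i>0\}-w^\circ\,\mathbf 1\{w^\circ\cdot x_i>0\}\big|^2 .$$

By (F3), the two indicators differ with probability $O(\sqrt\epsilon)$. The right side is therefore $O(\sqrt\epsilon)$. ∎

Theorem 5.4 holds even if the learner is given $T$, which determines the distribution. When the density $e^{-V}$ is known, some label error is needed for hardness. Indeed, for $y=f_{w^*}(x)$, Stein's identity gives $\mathbb E[y\,\nabla_{x_1}V]=\frac1k\Pr[w^*\cdot x_1>0]\,w^*$, which reveals the direction of $w^*$.

## 8 Discussion

The Gaussian guarantee for no-overlap networks cannot be extended to sub-Gaussian or log-concave inputs, even if both properties and isotropy are assumed together. The reason is pooling. The direction of the filter affects the output only through fluctuations of size $k^{-1/2}$. Weak dependence among many patches can reshape those fluctuations without violating log-concavity.

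Our results have limits. The exponent $K$ is large, and we have not tried to optimize it. The patches are uncorrelated but dependent, so independent patches and constant $k$ are not covered. The hardness result concerns finding a filter, as does that of Brutzkus and Globerson, and says nothing about other predictors. It also remains open whether some efficient algorithm learns from exact labels under every unknown regular distribution.

## A Proof of Theorem 4.1

### A.1 Notation

Fix $\eta\in(0,1)$, small in terms of $\delta$. Fix $p\ge3$ such that $\sigma_{>p}$, the part of the Hermite expansion of $\sigma$ above degree $p$, satisfies $\mathbb E_\gamma\sigma_{>p}^2\le\eta$.

Let $\Lambda=m\log k$. We write $\tilde O(a)$ for a quantity bounded by $C\Lambda^Ca$, where $C$ depends only on $\delta$ and on any fixed exponent named in the statement. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in $m,k,T$ and the filters. Since $m\le k^{1/K}$ and $k\ge2^K$, we have $\tilde O(k^{-c})=o(1)$ for every fixed $c>0$.

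For a function $P$ on $\mathbb R^m$, put

$$S_P(x)=k^{-1/2}\sum_i\big(P(x_i)-\mathbb E_\gamma P\big).$$

If $P$ is $b$-Lipschitz, then so is $S_P$.

Let $(\phi_j)$ be the orthonormal Hermite polynomials on $\mathbb R^m$ of degrees $1,\dots,p$. There are $\tilde O(1)$ of them. Put $\xi_j=S_{\phi_j}$. Viewing $x$ as a $k\times m$ matrix, we identify $\xi$ isometrically with three blocks:

$$\xi^{(1)}=\sqrt k\,\bar x,\qquad \xi^{(2)}=\frac{x^\top x-kI}{\sqrt{2k}}\in\mathrm{Sym}_m,\qquad \xi^{(\ge3)} .$$

The covariance we want for $\xi$ is the matrix $\Gamma$ of the quadratic form

$$(u,A,h)\mapsto(1-\eta)\,\big|(u,0)+\sqrt\pi\,TA\big|^2+\eta\,\big(|u|^2+|A|^2+|h|^2\big).$$

Its first diagonal block is $I$. Let $\Gamma_0=\operatorname{diag}(20I,\frac{15}8I,I)$. Since

$$\big|(u,0)+\sqrt\pi\,TA\big|^2\le20|u|^2+\tfrac{20}{19}\cdot\tfrac{9\pi}{16}|A|^2\le20|u|^2+\tfrac{15}8|A|^2,$$

we have $\eta I\preceq\Gamma\preceq\Gamma_0$. Thus $Q=\Gamma^{-1}-\Gamma_0^{-1}$ satisfies $0\preceq Q\preceq I/\eta$.

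### A.2 The potential

**Inflation.** Let $\rho$ be the even $C^2$ function with

$$\rho(0)=-\tfrac7{60},\qquad \rho''(s)=\max\Big\{\frac{22-21s^2}{15},\ \frac1{20}\Big\}.$$

For $s^2\le1.01$ it equals $\frac{s^2}2-\frac7{60}(s^2-1)^2$. Let $x^\circ$ be the matrix with rows $x_i-\bar x$, and let $s_1,\dots,s_m$ be its singular values. Define

$$V_0(x)=\tfrac1{40}|\xi^{(1)}|^2+k\sum_{j=1}^m\rho\big(s_j/\sqrt k\big).$$

The sum of an even convex function over the singular values is a convex function of the matrix (Lewis, 1995). Apply this to $\rho(s)-\frac{s^2}{40}$ and to $\frac{11}{15}s^2-\rho(s)$, and use $|x|^2=|x^\circ|^2+|\xi^{(1)}|^2$. It follows that $V_0$ is $\frac1{20}$-strongly convex and that $\nabla V_0$ is $\frac{22}{15}$-Lipschitz. Also $\nabla V_0(0)=0$, because $V_0$ is even.

**Penalty.** Let $U(z)=(k+\sqrt k\,z^\top Qz)^{1/2}$. Differentiation gives

$$0\preceq\nabla^2U\preceq Q,\qquad|\nabla U|\le k^{1/4}\eta^{-1/2},\qquad|\nabla U(z)-Qz|\le\frac{|z|^3}{\eta^2\sqrt k}. \tag{4}$$

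Fix a $C^2$ piecewise polynomial cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$\hat\xi_j=k^{-1/2}\sum_i\phi_j(x_i)\,\chi(|x_i|^2/\Lambda^2),\qquad V=V_0+U(\hat\xi),\qquad\nu\propto e^{-V}.$$

The measure $\nu$ is invariant under permutations of the patches.

**Lemma A.1.** $V$ is $\frac1{40}$-strongly convex, and $\nabla V$ is $\tilde O(1)$-Lipschitz.

*Proof.* Everywhere, $|\nabla\hat\xi_j|=\tilde O(1)$. The matrix $\nabla^2\hat\xi_j$ is block diagonal, with operator norm $\tilde O(k^{-1/2})$. The Hessian of $U(\hat\xi)$ is

$$(D\hat\xi)^\top\,\nabla^2U\,(D\hat\xi)+\sum_j\partial_jU\;\nabla^2\hat\xi_j.$$

By (4), the first term is positive semidefinite with norm $\tilde O(1)$. The second has norm $\tilde O(k^{-1/4})$. ∎

On the open set $\Omega=\{\max_i|x_i|<\Lambda,\ |\xi|<k^{1/4}\}$ we have $\hat\xi=\xi$ and

$$x^{\circ\top}x^\circ=kI+\sqrt{2k}\,\xi^{(2)}-\xi^{(1)}\xi^{(1)\top}\preceq1.01\,kI .$$

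So on $\Omega$,

$$V=\tfrac12|x|^2-\tfrac{19}{40}|\xi^{(1)}|^2-\tfrac7{30}\Big|\xi^{(2)}-\frac{\xi^{(1)}\xi^{(1)\top}}{\sqrt{2k}}\Big|^2+U(\xi).$$

The part of the two middle terms that is quadratic in $\xi$ is $\frac12\xi^\top(\Gamma_0^{-1}-I)\xi$. Define the error field $\mathcal E$ by

$$\nabla V=x+\sum_j\big((\Gamma^{-1}-I)\xi\big)_j\nabla\xi_j+\mathcal E. \tag{5}$$

The formula for $V$ and (4) give the first bound below. The estimate $|\nabla V|\le\frac{22}{15}|x|+\tilde O(k^{1/4})$ gives the second:

$$|\mathcal E|\le\tilde O(k^{-1/2})(1+|\xi|)^3\ \text{ on }\Omega,\qquad|\mathcal E|\le\tilde O(k)(1+|x|)^{2p}\ \text{ everywhere.} \tag{6}$$

### A.3 Empirical averages

Call a locally Lipschitz function $P$ *tame* if $|P(z)|+|\nabla P(z)|\le\tilde O(1)(1+|z|)^{2p}$.

**Lemma A.2.** Under both $\gamma$ and $\nu$:

1. $|\mathbb Eh(x_1)-\mathbb E_\gamma h|=\tilde O(k^{-1/2})$ for every 1-Lipschitz $h$.
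2. $\|S_P\|_q=\tilde O(1)$ for every tame $P$ and fixed $q$.
3. $\|\mathcal E\|_4=\tilde O(k^{-1/2})$.

*Proof.* Let $\nu'$ be either measure. We first prove the claims assuming $W_2(\nu',\gamma)=\tilde O(1)$.

For 1-Lipschitz $h$, the assumption gives $|\mathbb ES_h|=\tilde O(1)$. By permutation invariance, this is claim 1. In particular $\mathbb E|x_i|\le\sqrt m+1$. By (F1), every fixed moment of $|x_i|$ is $\tilde O(1)$, and

$$\Pr\big[\max_i|x_i|\ge\Lambda\big]\le2ke^{-\Lambda^2/320}=O(k^{-b})\quad\text{for every fixed }b .$$

For tame $P$, the function $P'(z)=P(z)\chi(|z|^2/\Lambda^2)$ is $\tilde O(1)$-Lipschitz. So $S_{P'}$ has mean $\tilde O(1)$, and (F1) gives $\|S_{P'}\|_q=\tilde O(1)$. The function $P-P'$ vanishes for $|z|\le\Lambda$. The tail bound above, which also holds under $\gamma$, and Cauchy–Schwarz give $\|S_{P-P'}\|_q=\tilde O(1)$. This proves claim 2.

By claim 2 and Markov's inequality, $\nu'(\Omega^c)=\tilde O(k^{-b})$ for every fixed $b$. Claim 3 now follows from (6), using claim 2 on $\Omega$ and Cauchy–Schwarz on $\Omega^c$.

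The assumption is trivial for $\nu'=\gamma$, so all three claims hold under $\gamma$. Since $|\nabla\xi_j|^2=\frac1k\sum_i|\nabla\phi_j(x_i)|^2$ has moments $\tilde O(1)$, equation (5) gives $\|\nabla V-x\|_{L^2(\gamma)}=\tilde O(1)$. By (F2) and Lemma A.1, $W_2(\nu,\gamma)=\tilde O(1)$. So the assumption holds for $\nu$ as well. ∎

### A.4 The covariance

For a unit vector $w$, let $R_w=S_P$ with $P(z)=\sigma_{>p}(w\cdot z)$.

**Lemma A.3.** Under $\nu$,

$$\mathbb E\xi=\tilde O(k^{-1/2}),\qquad\mathbb E\xi\xi^\top=\Gamma+\tilde O(k^{-1/2}),\qquad\mathbb ER_w=\tilde O(k^{-1/2}),\qquad\mathbb ER_w^2\le\eta+o(1).$$

*Proof.* We integrate by parts, as in Stein's method. We write each relevant function as $P(z)=z\cdot\tau(z)-\operatorname{div}\tau(z)$ for a vector field $\tau$.

- For $P=\phi_j$, take $\tau=\nabla\phi_j/\deg\phi_j$.
- For $P=\sigma_{>p}(w\cdot z)$, take $\tau=\theta(w\cdot z)\,w$, where $a\theta(a)-\theta'(a)=\sigma_{>p}(a)$. Here $\theta$ is the bounded Lipschitz function $e^{a^2/2}\int_a^\infty(\sigma(b)-\mu_0)e^{-b^2/2}\,db$ minus a polynomial of degree less than $p$.

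In both cases $\tau\cdot\nabla\phi_l$ is tame, with Gaussian mean $\mathbb E_\gamma[P\phi_l]$. Put $\vec\tau(x)=k^{-1/2}(\tau(x_1),\dots,\tau(x_k))$. Then $\|\vec\tau\|_4=\tilde O(1)$ and

$$\vec\tau\cdot\nabla\xi_l=\mathbb E_\gamma[P\phi_l]+k^{-1/2}S_{\tau\cdot\nabla\phi_l}. \tag{7}$$

Let $G$ be locally Lipschitz, with $G$ and $\nabla G$ of polynomial growth. Integration by parts gives $\mathbb E[G\,(\vec\tau\cdot\nabla V-\operatorname{div}\vec\tau)]=\mathbb E[\vec\tau\cdot\nabla G]$. Substituting (5) and (7), and bounding the errors by Lemma A.2, we get

$$\mathbb E\Big[G\Big(S_P+\sum_l\mathbb E_\gamma[P\phi_l]\,\big((\Gamma^{-1}-I)\xi\big)_l\Big)\Big]=\mathbb E[\vec\tau\cdot\nabla G]+\tilde O(k^{-1/2})\,\|G\|_2. \tag{8}$$

For $P=\phi_j$, the factor multiplying $G$ is $(\Gamma^{-1}\xi)_j$. Taking $G=1$ gives $\Gamma^{-1}\mathbb E\xi=\tilde O(k^{-1/2})$. Taking $G=\xi_l$ and using (7) gives $\Gamma^{-1}\mathbb E\xi\xi^\top=I+\tilde O(k^{-1/2})$. Multiplying by $\Gamma$ proves the first two claims.

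For $P=\sigma_{>p}(w\cdot z)$, every $\mathbb E_\gamma[P\phi_l]$ vanishes, so the factor is $R_w$. Taking $G=1$ gives the third claim. Taking $G=R_w$ gives

$$\mathbb ER_w^2=\mathbb E\big[(\theta\sigma_{>p}')(w\cdot x_1)\big]+\tilde O(k^{-1/2}).$$

The function $\theta\sigma_{>p}'$ is fixed, continuous except at zero, and of polynomial growth. By Lemma A.2(1), $w\cdot x_1$ converges in distribution to a standard Gaussian as $K\to\infty$, uniformly in the remaining parameters. By (F1), its tails are uniformly sub-Gaussian. The expectation therefore tends to $\mathbb E_\gamma[\theta\sigma'_{>p}]=\mathbb E_\gamma\sigma_{>p}^2\le\eta$. ∎

The Hermite expansion of the ReLU begins $\sigma(a)=\mu_0+\frac a2+\frac{\mu_0}2(a^2-1)+\cdots$. Hence

$$F_w=c_w\cdot\xi+2R_w,\qquad c_w=\big(w,\ ww^\top/\sqrt\pi,\ h_w\big),\qquad L_u=(u,0,0)\cdot\xi,$$

for some $h_w$, with $|c_w|^2\le4\mathbb E_\gamma\sigma^2=2$.

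For $c=c_w-c_{w'}$, the definition of $\Gamma$ gives $c^\top\Gamma c=|\Psi(w)-\Psi(w')|^2+O(\eta)$. For $c=c_w-(u,0,0)$, it gives $c^\top\Gamma c=|\Psi(w)-(u,0)|^2+O(\eta)$. The implied constants are absolute. By Lemma A.3, the three estimates of Theorem 4.1 hold under $\nu$ with error $O(\sqrt\eta)+o(1)$.

### A.5 Isotropy and sampling

Let $\Sigma$ be the covariance of $\nu$. Define $\mathcal D_T$ to be the law of $x'=\Sigma^{-1/2}(x-\mathbb Ex)$ for $x\sim\nu$. Let $\Pi$ be the projection onto constant vectors in $\mathbb R^k$. By permutation invariance, $\mathbb Ex^\circ=0$ and

$$\Sigma=(I_k-\Pi)\otimes\Sigma_0+\Pi\otimes\Sigma_1.$$

Lemma A.3 gives $\Sigma_1=\operatorname{Cov}\xi^{(1)}=I+\tilde O(k^{-1/2})$ and

$$(k-1)\Sigma_0=\mathbb E\,x^{\circ\top}x^\circ=kI+\sqrt{2k}\,\mathbb E\xi^{(2)}-\mathbb E\,\xi^{(1)}\xi^{(1)\top}=kI+\tilde O(1).$$

So $\Sigma=I+o(1)$ in operator norm, and Lemma A.1 shows that $\mathcal D_T$ is regular. Moreover, $|\mathbb Ex|=|\mathbb E\xi^{(1)}|$, and so

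$$\|x'-x\|_2\le\tilde O(k^{-1})\,\|x^\circ\|_2+\tilde O(k^{-1/2})\big(1+\|\xi^{(1)}\|_2\big)=\tilde O(k^{-1/2}).$$

Both $F_w$ and $L_u$ are 2-Lipschitz, so passing from $x$ to $x'$ changes the three estimates by $o(1)$. Choosing $\eta$ small and then $K$ large makes each error at most $\delta$.

It remains to sample. The potential $V$ can be evaluated in polynomial time, and $\nu$ is smooth, log-concave and nearly isotropic. So $\nu$ can be sampled to total variation error $\beta$ in time $\mathrm{poly}(d,N,1/\beta)$ (Lovász and Vempala, 2007). Polynomially many such samples estimate $\mathbb Ex$ and $\Sigma$ to accuracy $\beta$ with probability $0.999$. We apply the estimated normalization to fresh samples.

The estimated normalization equals the exact one composed with an affine map $H$ whose coefficients are within $O(\beta)$ of those of the identity. By the growth bound on $\nabla V$,

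$$\mathrm{KL}(H_\#\nu\,\|\,\nu)=\mathbb E[V(Hx)-V(x)]-\log\det DH\le\beta\,\mathrm{poly}(d).$$

By Pinsker's inequality, $\beta=1/\mathrm{poly}(d,t)$ suffices for $t$ samples. ∎

## B Proof of Theorem 6.1

We use the instance of Section 6, so $\delta=10^{-3}$. Below, $C$ denotes absolute constants and $k$ is large. For $w\ne0$,

$$\nabla\ell(w)=2\,\mathbb E[(f_w-y)\,g_w],\qquad g_w=\frac1k\sum_i\mathbf 1\{w\cdot x_i>0\}\,x_i .$$

By isotropy, $\|h\cdot g_w\|_2\le|h|$ for every $h$. The first lemma shows that the gradient is nearly radial.

**Lemma B.1.** Let $w=r\hat w$ with $r>0$ and $|\hat w|=1$. Then $\hat w\cdot\nabla\ell(w)=a(r-1)+b$ with $a\in[\frac14,\frac12]$ and $|b|\le\delta/\sqrt k$. The component of $\nabla\ell(w)$ orthogonal to $w$ has norm at most $C(|r-1|k^{-1/4}+k^{-1/2})$.

*Proof.* We have $\hat w\cdot g_w=f_{\hat w}=\mu_0+F_{\hat w}/(2\sqrt k)$. So $a=2\mathbb Ef_{\hat w}^2=\frac1\pi+o(1)$, and $b=2\mathbb E[(f_{\hat w}-y)f_{\hat w}]$ satisfies $|b|\le2\mu_0\delta/\sqrt k+4/k\le\delta/\sqrt k$.

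The function $\mu(w)=\mathbb Ef_w$ is convex with gradient $\mathbb Eg_w$, and $|\mu(w)-\mu_0|w||\le|w|/\sqrt k$. For a unit vector $h\perp w$ and $\beta=k^{-1/4}$,

$$\beta\,h\cdot\mathbb Eg_w\le\mu(\hat w+\beta h)-\mu(\hat w)\le\beta^2+3/\sqrt k .$$

Applying this to $\pm h$ gives $|h\cdot\mathbb Eg_w|\le4k^{-1/4}$. Finally, $f_w-y$ differs from the constant $\mu_0(r-1)$ by at most $(r+1)/\sqrt k$ in $L^2$. These two bounds give the second claim. ∎

The second lemma shows that near the unit sphere, steps of size up to one do not increase the loss.

**Lemma B.2.** If $\big||w|-1\big|\le k^{-1/2}$ and $0<\lambda\le1$, then $\ell(w-\lambda\nabla\ell(w))\le\ell(w)$.

*Proof.* Fix $h\in\mathbb R^m$. Put $D=f_w-y$ and $R=f_{w+h}-f_w-h\cdot g_w$. Then

$$\ell(w+h)=\ell(w)+h\cdot\nabla\ell(w)+\|f_{w+h}-f_w\|_2^2+2\,\mathbb E[DR].$$

Since $|f_{w+h}-f_w|\le f_h+f_{-h}$, the third term is at most $(2\mu_0+2/\sqrt k)^2|h|^2\le0.7|h|^2$. For the last term we use

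$$0\le R\le\frac1k\sum_i|h\cdot x_i|\;\mathbf 1\{|w\cdot x_i|\le|h\cdot x_i|\}.$$

Fix $i$. Let $z\in\mathbb R^2$ be orthonormal coordinates of the projection of $x_i$ onto a plane containing $w$ and $h$, with $z_1=w\cdot x_i/|w|$. The conditional laws of the other coordinates given $z$ are $\frac1{50}$-strongly log-concave. By (F2) and regularity, the laws given $z$ and $z'$ are within $50k^{1/4}|z-z'|$ in $W_2$.

The function $D$ is $3k^{-1/2}$-Lipschitz in $x$, so $z\mapsto\mathbb E[\,|D|\mid z\,]$ is $Ck^{-1/4}$-Lipschitz. Its mean is at most $Ck^{-1/2}$, so it is bounded by $Ck^{-1/4}(1+|z|)$. By (F3),

$$\mathbb E|DR|\le Ck^{-1/4}|h|\int_{|z_1|\le2|h||z|}(1+|z|)\,|z|\,e^{-c|z|}\,dz\le Ck^{-1/4}|h|^2,$$

because the domain of integration is a double wedge of angle $O(|h|)$. Thus $\ell(w+h)\le\ell(w)+h\cdot\nabla\ell(w)+|h|^2$. Take $h=-\lambda\nabla\ell(w)$. ∎

*Proof of Theorem 6.1.* Let $r_t=|w_t|$, $\varepsilon_t=|r_t-1|$ and $s_t=w_t\cdot w^*/r_t$. By Lemma B.1,

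$$w_{t+1}=r_t'\,\frac{w_t}{r_t}-\lambda n_t,\qquad r_t'-1=(1-\lambda a_t)(r_t-1)-\lambda b_t,$$

where $n_t\perp w_t$ and $|n_t|\le C(\varepsilon_tk^{-1/4}+k^{-1/2})$.

**The norm.** If $r_t\le\frac34$ then $r'_t\ge r_t$, and otherwise $r_t'\ge\frac12$. Since $r_{t+1}\ge r'_t$, both sequences stay at least $k^{-1/10}$. As long as $\varepsilon_t\le k^{1/10}$,

$$0\le r_{t+1}-r_t'\le\frac{\lambda^2|n_t|^2}{2r_t'}=o(1)\,\lambda\,(\varepsilon_t+k^{-1/2}),$$

and hence $\varepsilon_{t+1}\le(1-\lambda/5)\varepsilon_t+2\lambda\delta/\sqrt k$. By induction, $\varepsilon_t\le k^{1/10}$ for all $t$. The same recursion gives $\varepsilon_t\le11\delta/\sqrt k$ for all $t\ge t_0:=\lceil5\lambda^{-1}\log k\rceil$.

**The direction.** Each step turns the filter by an angle of at most $\lambda|n_t|/r_t'\le C\lambda k^{-1/20}$. So $s_t\le\frac13+Ck^{-1/20}\log k<0.35$ for $t\le t_0$. For $t\ge t_0$, Lemma B.2 shows that $\ell(w_t)$ is non-increasing, and Corollary 4.2 gives

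$$\sqrt{J(s_t)}-5\delta\le2\sqrt{k\,\ell(w_t)}\le\sqrt{J(s_t)}+12\delta .$$

Suppose $s_t$ ever reaches $\frac12$. Let $t_1$ and $t_2$ be the first times at which $s_t\ge0.35$ and $s_t\ge0.5$. Then $t_0<t_1\le t_2$, with $s_{t_1}=0.35+o(1)$ and $s_{t_2}=0.5+o(1)$. By (3) and continuity,

$$2\sqrt{k\,\ell(w_{t_1})}\le\sqrt{1.6}+12\delta<1.28<\sqrt{1.69}-5\delta\le2\sqrt{k\,\ell(w_{t_2})}.$$

This contradicts monotonicity. So $s_t<\frac12$ for all $t$.

**The loss.** For $0\le s\le\frac12$ we have $J(s)\ge1+2s-2s^3-s^4\ge1$. For $s=-a$ with $0\le a\le1$,

$$J(s)=\tfrac1{16}(1+4a+3a^2)^2+1-2a+2a^3-a^4\ \ge\ \tfrac{17}{16}-\tfrac32a+\tfrac{11}8a^2\ \ge\ \tfrac{17}{16}-\tfrac9{22}>0.65 .$$

The lower bound in Corollary 4.2 holds at every norm. Hence $2\sqrt{k\,\ell(w_t)}\ge\sqrt{0.65}-5\delta>0.8$ for all $t$, and so $\ell(w_t)\ge0.16/k$.

Finally, $|\Psi(w^*)|=\frac14$, so $4k\operatorname{Var}y\le\|F_{w^*}\|_2^2\le0.251^2<0.064$. Therefore $0.16/k\ge10\operatorname{Var}y$. ∎
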